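# On the Number of Pieces of Piecewise Quadratic Terminal Costs for MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise quadratic terminal costs are meant to give linear model predictive control (MPC) a larger admissible region and a more accurate tail cost than a single quadratic can. This paper bounds from below the number of pieces that this takes. The bounds cover every convex terminal cost that satisfies the usual Lyapunov condition and is quadratic on finitely many convex pieces, however complex its terminal region is. They hold on a family of lightly damped plants whose time constant is of order $T$ samples. On a two-state plant, a cost that equals the linear-quadratic regulator (LQR) cost near the origin and has at most $\sqrt T/5$ pieces enlarges the LQR terminal region by a factor of at most $1+4/\sqrt T$. With $\sqrt T+1$ pieces, one recovers almost all of the maximal control invariant set, which can be arbitrarily larger. Without the condition at the origin, costs with at most $T^{1/20}$ pieces and a non-shrinking terminal region collapse to one quadratic form as $T\to\infty$, after rescaling and along a subsequence. Consequently, for every even $n$ there are single-input plants with $n$ states on which such terminal regions fall short of the maximal one by a factor of nearly $n/2$.

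## 1. Introduction

The classical terminal ingredients of linear MPC are the LQR cost and the largest set on which the LQR is admissible. This set can be small, and several designs replace it. Grammatico and Pannocchia (2013) use a polyhedral Lyapunov function on a contractive set. Johansson and Taghavian (2024) search for one quadratic cost that is valid on the maximal control invariant set. Mulagaleti, Houska, Zanon and Villanueva (2026) build a convex piecewise quadratic cost from configuration-constrained polytopes. Their cost equals the LQR cost near the origin, is finite on a larger region, and is evaluated by a quadratic program (QP). Its complexity is set by a template of the user's choice, and suitable templates approximate arbitrary compact convex sets (Houska, Müller and Villanueva, 2026).

We ask how far any design of this kind can be pushed with a limited number of pieces. Two kinds of lower bounds are known. Polygons that are invariant under a lightly damped rotation need many edges (Dmitriev and Dynkin, 1946; Karpelevich, 1951). This restricts polytopic terminal *regions*, but not the *cost* on a region such as an ellipse. For switched systems, Ahmadi and Jungers (2016) show that no uniform bound exists on the number of pieces of a Lyapunov function. We are not aware of a corresponding result for one constrained linear plant, where the cost of the unconstrained problem is already quadratic.

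*Contributions:* We study plants that oscillate with a period of $p$ samples and have time constants of order $T=p^2$. All costs are convex, have convex pieces, and satisfy the Lyapunov condition.

1. For costs that equal the LQR cost near the origin, we find the threshold on a planar plant within a factor of about five. With $p/5$ pieces, essentially no enlargement is possible. With $p+1$ pieces, essentially the full enlargement is; see Theorem 1. The order $\sqrt T$ matches a general planar upper bound; see Proposition 1.
2. Whatever their behavior at the origin, costs with at most $p^{1/10}$ pieces that stay finite around a fixed rotation-invariant body become a single quadratic form in the limit; see Theorem 2.
3. On suitable plants with $n$ states, and for horizons up to a small multiple of $T$, such costs lose a factor of nearly $n/2$ in the admissible region. In this measure they gain asymptotically at most a factor $4/\pi$ over one quadratic, whereas polynomially many pieces remove the loss; see Theorem 3.

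*Outline:* Section 2 fixes the setting. Section 3 treats costs that are exact near the origin, and Section 4 treats general costs. Section 5 derives the loss of admissible region and the consequences for QP formulations.

*Notation:* We write $\|x\|_P^2=x^\top Px$ and identify $\mathbb C^d$ with $\mathbb R^{2d}$. The Euclidean norm is $|x|$, and $\mathcal B(x,s)$ is the open ball of radius $s$ about $x$. The norms $\|x\|_1$ and $\|x\|_\infty$ use the moduli of the complex entries. The set $\mathcal D=\{\|x\|_\infty\le1\}$ is the unit polydisc, which is the unit disc if $d=1$. Positive constants $C,c$ do not depend on $p$ or on the terminal cost.

## 2. Model Predictive Control

Consider the plant $x^+=Ax+Bu$ with constraints $x\in\mathbb X\subset\mathbb R^n$ and $u\in\mathbb U$. Let $\ell$ be the stage cost and $V_\infty$ the optimal infinite-horizon cost.

**Assumption 1.** The sets $\mathbb X$ and $\mathbb U$ are compact and convex, with the origin in their interiors. The quadratic form $\ell$ is positive definite, and $(A,B)$ is stabilizable.

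### 2.1 Linear Quadratic Regulator

Let $P$ be the Riccati solution and $K$ the LQR gain. There is a matrix $W\succ0$ with

$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_W^2. \tag{1}$$

We denote by $\mathbb T_{\rm LQR}$ the set of states from which the LQR never violates the constraints. On this set, $V_\infty(x)=\|x\|_P^2$.

A set $\mathcal S\subseteq\mathbb X$ is *$\nu$-contractive* if each $x\in\mathcal S$ has a $u\in\mathbb U$ with $Ax+Bu\in\nu\mathcal S$. It is *control invariant* if this holds with $\nu=1$. The maximal control invariant set is $X_{\rm MCI}$.

### 2.2 Terminal Costs and Their Pieces

**Definition 1.** A *terminal cost* is a convex function $m:\mathbb R^n\to[0,\infty]$ with $m(0)=0$ whose *terminal region* $\mathbb T=\{m<\infty\}$ lies in $\mathbb X$, and which satisfies

$$\forall x\in\mathbb T,\ \exists u\in\mathbb U:\qquad \ell(x,u)+m(Ax+Bu)\le m(x). \tag{2}$$

It has *at most $M$ pieces* if $\mathbb T$ is a union of $M$ convex sets, on each of which $m$ agrees with a polynomial of degree at most two. It is *LQR-exact* if $m(x)=\|x\|_P^2$ in some neighborhood of the origin.

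Pieces may overlap, and the convex set $\mathbb T$ may be curved or have any number of facets. The *admissible region* $\mathcal O_N$ consists of the states that can be steered into $\mathbb T$ in $N$ steps within the constraints.

**Remark 1.** Suppose that, on $\mathbb T$, the cost is the value of a convex parametric QP with $r$ inequalities. Then it has at most $2^r$ pieces. Indeed, the parameters for which the optimality conditions can be met with a given active set form a polyhedron. There the value is that of an equality-constrained QP (cf. Bemporad et al., 2002). Thus Definition 1 includes the cost of Mulagaleti et al. (2026) for polytopic constraints, under the hypotheses of their Theorem 1.

**Lemma 1.** *Let $m$ be a terminal cost and $E(x)=m(x)-\|x\|_P^2$. Then $E\ge0$. If $E(x)=0$, then $Kx\in\mathbb U$ and $E((A+BK)x)=0$.*

*Proof.* Iterating (2) gives $m\ge V_\infty\ge\|\cdot\|_P^2$. Subtracting (1) from (2) gives $\|u-Kx\|_W^2+E(Ax+Bu)\le E(x)$. ∎

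All lower bounds use plants of the form

$$x^+=e^{i\phi}\big(x+h(\Lambda x+bu)\big),\qquad \phi=\frac{2\pi}p,\quad h=\frac1{p^2},\qquad \ell(x,u)=|x|^2+|u|^2. \tag{3}$$

Here $x\in\mathbb C^d$ and $p$ is an integer. The set $\mathbb U\subset\mathbb C$ is either a square (two real inputs) or an interval (one real input). The data $\Lambda,b,\mathbb X,\mathbb U$ do not depend on $p$.

**Motivating example.** Let $d=1$, $\Lambda=0$, $b=1$, $\mathbb U=[-1,1]^2$ and $\mathbb X=[-\rho,\rho]^2$, with $\rho\ge2$ and $p\ge10$. The Riccati equation is scalar and reads $h^2P^2=1+h^2P$. Hence

$$1<hP<1+h,\qquad K=-\frac1{hP},\qquad A+BK=\gamma e^{i\phi},\qquad \gamma=1-\frac1P>1-h.$$

In particular, $\mathcal D\subseteq\mathbb T_{\rm LQR}$. The input $u=-x/\rho$ makes $\rho\mathcal D$ contractive with $\nu=1-h/\rho$.

Every admissible trajectory satisfies $|x_k-e^{ik\phi}x_0|\le\sqrt2/p$ for $k<p$. Comparing support functions with those of a regular $p$-gon gives, for every convex control invariant set $\mathcal S$,

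$$x\in\mathcal S\quad\Longrightarrow\quad s\mathcal D\subseteq\mathcal S\ \text{ whenever }\ 0\le s\le|x|\cos(\pi/p)-\sqrt2/p. \tag{4}$$

It follows that $\rho\mathcal D\subseteq X_{\rm MCI}\subseteq(1+4/p)\rho\mathcal D$. A good terminal cost should therefore enlarge the unit disc by a factor close to $\rho$.

## 3. Terminal Costs That Are Exact Near the Origin

### 3.1 An Upper Bound

The following construction is a form of interpolation-based control (see Nguyen et al., 2013). Its descent argument is that of Mulagaleti et al. (2026, Theorem 1), with a scalar in place of the tube parameters.

**Lemma 2.** *Let $\mathcal P$ be a $\nu$-contractive polytope with $\nu<1$. Let $\mathcal P_0\subseteq\mathbb T_{\rm LQR}\cap\operatorname{int}\mathcal P$ be a polytope that contains the origin and is invariant under $A+BK$. If $\mathcal P_0\oplus\mathcal P$ has $f$ facets, then some terminal cost with at most $f+1$ pieces has $\mathbb T=\mathcal P$ and equals $\|x\|_P^2$ on $\mathcal P_0$.*

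*Proof.* For $x\in\mathcal P$, let $\psi(x)$ be the least $t\in[0,1]$ with $x\in(1-t)\mathcal P_0\oplus t\mathcal P$. Let $\sigma_0,\sigma$ be the support functions of $\mathcal P_0,\mathcal P$. Then $\psi$ is the maximum of zero and the affine functions

$$\frac{a^\top x-\sigma_0(a)}{\sigma(a)-\sigma_0(a)},$$

where $a$ ranges over the facet normals of $\mathcal P_0\oplus\mathcal P$. Set $m=\|x\|_P^2+\theta\psi^2$ on $\mathcal P$.

Write $x=(1-t)x^0+tx^1$ with $t=\psi(x)$, $x^0\in\mathcal P_0$ and $x^1\in\mathcal P$. Let $u^1$ steer $x^1$ into $\nu\mathcal P$, and apply $u=(1-t)Kx^0+tu^1$. Since $0\in\mathcal P_0$, we get $\psi(x^+)\le\nu t$. Moreover, $\|u-Kx\|_W^2=t^2\|u^1-Kx^1\|_W^2$. By (1), condition (2) holds once $\theta(1-\nu^2)$ bounds the last squared norm. ∎

We also use the theorem of Dudley (1974), applied after a linear change of coordinates. For an origin-symmetric convex body $\mathcal S\subset\mathbb R^n$ and $\nu\in(0,1)$, it gives a polytope $\mathcal P$ with

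$$\sqrt\nu\,\mathcal S\subseteq\mathcal P\subseteq\mathcal S\quad\text{and at most } C_n(1-\nu)^{-(n-1)/2}\text{ facets}. \tag{5}$$

If $\mathcal S$ is $\nu$-contractive, then $\mathcal P$ is $\sqrt\nu$-contractive.

**Proposition 1.** *Let $n=2$, let $A+BK$ have spectral radius less than $\nu<1$, and let $\mathcal S$ be an origin-symmetric $\nu$-contractive convex body. Then some LQR-exact terminal cost with at most $C(1-\nu)^{-1/2}$ pieces has $\mathbb T\supseteq\sqrt\nu\,\mathcal S$. The constant $C$ is absolute.*

*Proof.* Apply (5) to $\mathcal S$ and to a small ellipse that $A+BK$ contracts by the factor $\nu$. A sum of two polygons has at most as many edges as the two together. The claim follows from Lemma 2. ∎

### 3.2 A Matching Lower Bound

The next lemma extends the classical edge count for invariant polygons to possibly nonconvex sets. Throughout this subsection, $\phi$ and $\gamma$ are those of the motivating example.

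**Lemma 3.** *Let $\Pi_1,\dots,\Pi_M\subset\mathbb C$ be closed convex sets that do not contain the origin. Suppose that, for every $k\in\mathbb Z$, the ray with angle $\theta+k\phi$ meets their union, first at distance $r_k$. If $r_{k+1}\ge\gamma r_k$ for all $k$, then $M>p/5$.*

*Proof.* Put $f_k=\log r_k$, so that $f_{k+1}\ge f_k-2h$. Assign to each ray a set that contains its first point of contact.

Suppose that rays $k$ and $k+l$, with $1\le l<p/2$, are assigned the same set. This set contains the chord between the two points of contact. Along a chord, the logarithm of the radius has the form $\mathrm{const}-\log\cos(\vartheta-\vartheta_0)$. Its second derivative in the angle $\vartheta$ is at least one. Evaluating it on ray $k+1$ yields

$$f_k-2h\le f_{k+1}\le\Big(1-\frac1l\Big)f_k+\frac1lf_{k+l}-\frac{l-1}2\phi^2.$$

Since $l(l-1)/2\ge l-1$ for integers, we obtain

$$f_{k+l}-f_k\ge(l-1)\phi^2-2hl. \tag{6}$$

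This also holds for $l=0$.

Split the indices $0\le k<p/2$ into consecutive blocks. Each block extends from its first index to the last index in this range that is assigned the same set. There are at most $M$ blocks. If their sizes are $l_s+1$, then $\sum_s(l_s-1)\ge p/2-2M$.

Use (6) within the blocks, and $f_{k+1}\ge f_k-2h$ on all other steps of a full turn. This gives

$$0=f_p-f_0\ge(p/2-2M)\phi^2-2hp.$$

Hence $M\ge\big(\tfrac14-\tfrac1{4\pi^2}\big)p>p/5$. ∎

**Theorem 1.** *For the motivating example, the following statements hold.*

1. *Every LQR-exact terminal cost with at most $p/5$ pieces satisfies*
$$\mathbb T\subseteq(1+4/p)\,\mathcal D\qquad\text{and}\qquad\mathcal O_N\subseteq\big(1+4/p+\sqrt2N/p^2\big)\mathcal D.$$
2. *Some LQR-exact terminal cost with $p+1$ pieces satisfies $\mathbb T\supseteq\rho\cos(\pi/p)\,\mathcal D$.*

*Proof.* For the second statement, apply Lemma 2 with $\mathcal P_0$ a regular $p$-gon inscribed in $\mathcal D$ and $\mathcal P=\rho\mathcal P_0$. We turn to the first statement.

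*Part I (Bad Pieces):* Let $r>0$ satisfy $r\mathcal D\subset\operatorname{int}\mathbb T$. The function $E$ of Lemma 1 is continuous on this disc. Intersect the pieces with the disc, take closures, and discard those with empty interior. The remaining pieces still cover the disc.

Call a piece *bad* if $E$ does not vanish identically on it. Since $E=0$ near the origin, no bad piece contains the origin. Define

$$t(\theta)=\max\{t\le r\mid E=0\text{ on the segment }[0,te^{i\theta}]\}.$$

Lemma 1 gives $t(\theta+\phi)\ge\gamma\,t(\theta)$.

Only finitely many rays touch a bad piece without entering its interior. Only finitely many lie in the zero set of the polynomial that represents $E$ on such a piece. On every other ray, $t(\theta)$ is the distance to the first bad piece, or $r$ if there is none.

*Part II (No Early Contact):* Choose $\theta$ such that none of the rays $\theta+k\phi$ is exceptional. Suppose that $t(\theta)<\gamma^pr$. Then $t(\theta-k\phi)\le\gamma^{-k}t(\theta)<r$ for $0\le k<p$, so all these rays meet bad pieces. Lemma 3 then requires more than $p/5$ pieces, a contradiction. By continuity, $E=0$ on $\gamma^pr\mathcal D$.

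*Part III (Size of the Region):* By Lemma 1, $Kx\in\mathbb U$ on $\gamma^pr\mathcal D$. Thus $|K|\gamma^pr\le1$, and $r\le(1+h)/(1-1/p)$. By (4), every $x\in\mathbb T$ therefore satisfies

$$|x|\le\frac1{\cos(\pi/p)}\left(\frac{1+p^{-2}}{1-1/p}+\frac{\sqrt2}p\right)\le1+\frac4p.$$

Finally, $|x|$ decreases by at most $\sqrt2h$ per step, which gives the bound on $\mathcal O_N$. ∎

Proposition 1 applies to the example with $(1-\nu)^{-1/2}=p\sqrt\rho$. Fixing $\rho=2$ shows that its order cannot be improved.

**Remark 2.** Convexity of the pieces is essential. The function $P\big(|x|^2+\rho\max\{0,|x|^2-1\}\big)$ on $\rho\mathcal D$ satisfies (2) with $u=Kx/\max\{1,|x|\}$. Indeed, at $|x|=s>1$ the last term of (1) equals $(s-1)^2$, while the added term drops by at least $\rho P\min\{s^2-1,s/P\}$. This cost is LQR-exact and uses only two quadratics, but one of them is used on an annulus.

## 4. General Terminal Costs

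Theorem 1 relies on exact agreement with the LQR cost. We now drop this requirement and allow any dimension. Let $\bar u$ be the mean of the support function of $\mathbb U$ over the unit circle. It equals $4/\pi$ for the square $[-1,1]^2$ and $2/\pi$ for the interval $[-1,1]$.

**Theorem 2.** *Let $\mathcal C\subset\mathbb C^d$ be a convex body with $e^{i\theta}\mathcal C=\mathcal C$ for all $\theta$. For infinitely many $p$, let $m_p$ be a terminal cost for (3) with at most $p^{1/10}$ pieces, whose terminal region contains a fixed neighborhood of $\mathcal C$. Then there are numbers $c_p>0$ and a Hermitian matrix $H\succeq0$ of norm one such that, along a subsequence,*

$$m_p(x)/c_p\to x^*Hx\quad\text{locally uniformly on }\operatorname{int}\mathcal C.$$

*Along this subsequence, every $x\in\operatorname{int}\mathcal C$ satisfies*

$$\operatorname{Re}x^*H\Lambda x+\frac{|x|^2}{2hc_p}\le\bar u\,|b^*Hx|+o(1). \tag{7}$$

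*Proof.* Write $m=m_p$, $M=\lfloor p^{1/10}\rfloor$ and $\mu=p^{-3/7}$, with $p$ large. For a polynomial $q$ of degree at most two, put $\|q\|=\max_{|x|\le1}|q(x)|$ and $q^\theta(x)=q(e^{i\theta}x)$. Note that $\|q^\theta\|=\|q\|$.

*Part I (Comparing Two Polynomials):* Each step of (3) differs from a rotation through $\phi$ by at most $Ch$. Following (2) for fewer than $p$ steps, we find for every $z\in\mathbb T$ and every $\theta$ a point $z'$ with

$$|z'-e^{i\theta}z|\le C/p\qquad\text{and}\qquad m(z')\le m(z).$$

Let $x\in\mathcal C$ and $\mu\le s\le1$. Suppose that $m=q$ on $\mathcal B(x,2s)$ and $m=\tilde q$ on $\mathcal B(e^{i\theta}x,2s)$. For $z\in\mathcal B(x,s)$, the point $z'$ lies in the second ball. Hence $\tilde q^\theta(z)-q(z)\le C\|\tilde q\|/p$. Exchanging the two balls gives $q(z)-\tilde q^\theta(z)\le C\|q\|/p$.

The norm of a quadratic polynomial is at most $Cs^{-2}$ times its maximum modulus on $\mathcal B(x,s)$. Therefore

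$$\|\tilde q^\theta-q\|\le\frac C{ps^2}\max\{\|q\|,\|\tilde q\|\}. \tag{8}$$

*Part II (A Graph on the Polynomials):* Two full-dimensional pieces with different polynomials have disjoint interiors, so a hyperplane separates them. This gives $L\le M^2$ hyperplanes $\{\operatorname{Re}a_j^*x=\beta_j\}$ with $|a_j|=1$. On any ball in $\operatorname{int}\mathbb T$ that meets none of them, $m$ is a single polynomial.

Call $x\in\mathcal C$ *regular* if its distance from all these hyperplanes exceeds $2\mu$. Let $q_x$ be the polynomial that equals $m$ on $\mathcal B(x,2\mu)$. Join $q_x$ and $q_y$ by an edge whenever $x$ and $y$ are regular and $y=e^{i\theta}x$ for some $\theta$.

This graph has at most $M$ vertices, and (8) holds on every edge with $s=\mu$. Since $M/(p\mu^2)\le p^{-3/70}$, we may add (8) along a path. Thus any two polynomials $q,\tilde q$ in one component satisfy

$$\|\tilde q^\theta-q\|=o(1)\,\|q\|\quad\text{for some }\theta, \tag{9}$$

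uniformly over all such pairs.

*Part III (One Component Dominates):* The idea is that a circle $\{e^{i\theta}z\}$ moves across each real hyperplane unless $a_j^*z$ is small. The latter condition has real codimension two, so it does not disconnect $\mathcal C$.

The set of angles for which $e^{i\theta}z$ lies within $2\mu$ of the $j$th hyperplane has measure at most $C\sqrt{\mu/|a_j^*z|}$. Hence there is a constant $c_0>0$ such that the circle through $z\in\mathcal C$ contains a regular point whenever

$$\sum_{j=1}^L\sqrt{\mu/|a_j^*z|}<c_0. \tag{10}$$

All regular points of this circle belong to one component of the graph. Since regularity is an open condition, this component is a locally constant function of $z$ on the set (10).

Let $x,y$ be independent and uniformly distributed in $\mathcal C$, and put $D_j=\min_{z\in[x,y]}|a_j^*z|$. The planar vectors $\xi=a_j^*x$ and $\eta=a_j^*y$ are bounded and have bounded densities. The line through them has distance at least $c|\det(\xi,\eta)|$ from the origin. Conditioning on $\xi$ gives

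$$\Pr(D_j\le t)\le Ct\,\mathbb E|\xi|^{-1}\le Ct,\qquad\text{and hence}\qquad\mathbb E D_j^{-1/2}\le C.$$

By Markov's inequality, (10) holds on the whole segment $[x,y]$, except with probability $CL\sqrt\mu\le Cp^{-1/70}$. Both endpoints are regular, except with probability $CL\mu$. So, with probability $1-o(1)$, the polynomials $q_x$ and $q_y$ lie in one component.

Fixing a suitable $x$, we obtain a set $Y\subseteq\mathcal C$ of regular points with $\operatorname{vol}(\mathcal C\setminus Y)=o(1)$, whose polynomials all lie in one component.

*Part IV (The Limit):* Some piece meets $Y$ in a set of volume at least $c/M$. Its polynomial $q$ belongs to that component. The intersection of this piece with $\mathcal C$ is convex and has bounded surface area, so it contains a ball of radius $c/M$.

Apply (8) inside this ball, with $s$ and $|\theta|$ at most a small multiple of $1/M$. For all such angles, $\|q^\theta-q\|\le CM^2\|q\|/p$. Any rotation is a composition of $CM$ such rotations. Thus, for every $\theta$,

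$$\|q^\theta-q\|\le CM^3\|q\|/p=o(1)\,\|q\|. \tag{11}$$

Set $c_p=\|q\|$, which is positive by Lemma 1. By (9) and (11), $|m-q|=o(c_p)$ uniformly on $Y$.

Along a subsequence, $q/c_p$ converges to a rotation-invariant polynomial of norm one. Such a polynomial has the form $x^*Hx+\mathrm{const}$ with $H$ Hermitian. The functions $m_p/c_p$ converge to it in measure on $\mathcal C$, and almost everywhere along a further subsequence.

Convex functions that converge on a dense subset of an open convex set converge locally uniformly. If the limit is differentiable, their subgradients converge locally uniformly to its gradient (Rockafellar, 1970, Theorems 10.8 and 24.5). Since $m_p(0)=0$ and $m_p\ge0$, the constant is zero and $H\succeq0$.

*Part V (Averaging):* Fix $x\in\operatorname{int}\mathcal C$ and put $y_k=e^{ik\phi}x$. Let $u_k$ satisfy (2) at $y_k$, and let $g_k$ be a subgradient of $m$ at $y_k$. By convexity,

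$$|x|^2+m(y_{k+1})+h\operatorname{Re}\,g_{k+1}^*e^{i\phi}(\Lambda y_k+bu_k)\le m(y_k).$$

Average over $k=0,\dots,p-1$. The values of $m$ cancel exactly, because $y_p=y_0$. Inserting $g_k=c_p(2Hy_k+o(1))$ gives

$$\frac{|x|^2}{2hc_p}+\operatorname{Re}x^*H\Lambda x\le-\frac1p\sum_{k=0}^{p-1}\operatorname{Re}\big(e^{-ik\phi}u_k\,x^*Hb\big)+o(1).$$

Bounding each summand by the support function of $\mathbb U$ leaves a Riemann sum that tends to $\bar u|b^*Hx|$. This proves (7). ∎

**Motivating example (continued).** Theorem 2 also rules out approximate agreement with the LQR cost. Fix $s\in(1,\rho]$. Suppose that each $m_p$ has at most $p^{1/10}$ pieces and is finite at some point of modulus $s$.

By (4), the theorem applies to every subsequence, with any disc of radius less than $s$. Here $H=1$, so (7) gives $hc_p\ge\pi s/8-o(1)$. Since $hP\to1$, we obtain

$$\liminf_{p\to\infty}\frac{m_p(x)}{V_\infty(x)}\ge\frac{\pi s}8\qquad\text{for all }0<|x|\le1.$$

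Enlarging the region by a factor $s$ thus forces an overestimate proportional to $s$ on the unit disc. One quadratic already achieves this order. With $u=-x/s$, the function $\frac{s^2+1}{h(2s-h)}|x|^2$ is a terminal cost on $s\mathcal D$, and its ratio tends to $(s+1/s)/2$.

## 5. Loss of Admissible Region

We now choose $\Lambda$ and $b$ so that every quadratic form performs poorly. For a small $\delta>0$, set

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\quad\lambda_j=\delta^j+ij,\quad b_j=\tfrac\pi2\delta^j,\quad\mathbb U=[-1,1],\quad\mathbb X=[-2,2]^n, \tag{12}$$

where $n=2d$.

**Theorem 3.** *For every $d\ge1$ and $\varepsilon\in(0,1)$, there are $\delta,c_1>0$ such that the plant (3), (12) has the following properties for all large $p$.*

1. *We have $X_{\rm MCI}\subseteq(1+\varepsilon)\mathcal D$. Some terminal cost with $O(p^{n-1})$ pieces has as its terminal region a contractive polytope containing $(1-\varepsilon)\mathcal D$.*
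2. *Some terminal cost with one piece has $\mathbb T\supseteq(1-\varepsilon)\frac\pi{4d}\mathcal D$.*
3. *For every terminal cost with at most $p^{1/10}$ pieces and every horizon $N\le c_1p^2$, the region $\mathcal O_N$ does not contain $\frac{1+\varepsilon}d\mathcal D$.*

*Proof.* The first two statements are proved in the Appendix. Put $\beta=1/(1+\varepsilon/2)$ and $r=1/(\beta d)$, and require $4\delta d<1-\beta$. Suppose that the third statement fails for infinitely many $p$.

*Part I (Reduction to a Quadratic Form):* The matrix $A$ is diagonal, with entries of modulus at least one. Hence $A^N\mathcal D\supseteq\mathcal D$. For $c_1\le1$, the inputs move the state by at most $Cc_1$ over $N$ steps. Thus $\frac{1+\varepsilon}d\mathcal D\subseteq\mathbb T\oplus Cc_1\mathcal D$. Since $\mathbb T$ is convex, it contains a fixed neighborhood of $r\mathcal D$ if $c_1$ is small.

Apply Theorem 2 with $\mathcal C=r\mathcal D$, and put $\hat b=\bar ub=(\delta,\dots,\delta^d)^\top$. By (7) and homogeneity,

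$$S(x):=\operatorname{Re}x^*H\Lambda x\le|\hat b^*Hx|\,\|x\|_\infty/r\qquad\text{for all }x\in\mathbb C^d. \tag{13}$$

We have $H\hat b\ne0$. Otherwise, (13) at the unit vectors would give $\delta^jH_{jj}\le0$ for all $j$, and so $H=0$.

*Part II (A Linear Feedback):* This step follows an idea of Hu and Lin (2002) for invariant ellipsoids of single-input systems.

By (13), $S\le0$ on the subspace $\{\hat b^*Hx=0\}$. Hence $S$ is concave on $\{\hat b^*Hx=1\}$. Its perspective $S(x)/(\hat b^*Hx)$ is concave and positively homogeneous on the cone where $\hat b^*Hx$ is real and positive. On this cone it is at most $\|x\|_\infty/r$.

Separate its hypograph from the strict epigraph of $\|x\|_\infty/r$. We obtain a real-linear functional $\operatorname{Re}\kappa x$, with $\kappa$ a complex row vector, that lies between the two functions. In particular, $\|\kappa\|_1\le1/r$. By phase invariance and continuity, the matrix $\Lambda_\kappa=\Lambda-\hat b\kappa$ satisfies

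$$H\Lambda_\kappa+\Lambda_\kappa^*H\preceq0. \tag{14}$$

If $Hx=0$, the quadratic form of this semidefinite matrix vanishes at $x$, so the matrix annihilates $x$. Hence $\ker H$ is invariant under $\Lambda_\kappa$.

*Part III (An Unstable Eigenvalue):* Some index $j$ has $|\kappa_j|\le1/(rd)=\beta$. We have $\det(zI-\Lambda_\kappa)=f(z)\prod_{l\ne j}(z-\lambda_l)$, where

$$f(z)=(z-\lambda_j)\Big(1+\sum_{l\ne j}\frac{\delta^l\kappa_l}{z-\lambda_l}\Big)+\delta^j\kappa_j.$$

On the disc $|z-\lambda_j|\le\frac{1+\beta}2\delta^j$, the sum has modulus at most $2\delta d<\frac{1-\beta}2$. So $|f(z)-(z-\lambda_j)|<|z-\lambda_j|$ on the boundary of this disc.

By Rouché's theorem, $\Lambda_\kappa$ has an eigenvalue $\zeta$ in the disc, and $\operatorname{Re}\zeta>0$. By (14), its eigenvector lies in $\ker H$.

*Part IV (An Escaping Trajectory):* Choose a nonzero complex-linear functional $w$ on $\ker H$ with $w\Lambda_\kappa=\zeta w$ there. Since $b\notin\ker H$, we can extend it to $\mathbb C^d$ with $wb=0$. Then $w\Lambda-\zeta w$ vanishes on $\ker H$, so that

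$$|w\Lambda x-\zeta wx|\le C(x^*Hx)^{1/2}.$$

Fix $x_0\in\ker H\cap\operatorname{int}\mathcal C$ with $wx_0\ne0$. Let $(x_k)$ be a trajectory generated by (2); it stays in $\mathbb X$. Fix $t\in(0,1)$ with $t\mathbb X\subset\operatorname{int}\mathcal C$. By convexity,

$$m_p(tx_k)\le m_p(x_k)\le m_p(x_0)=o(c_p).$$

Theorem 2 now gives $\sup_kx_k^*Hx_k\to0$ as $p\to\infty$. Since $wb=0$,

$$|wx_{k+1}|\ge(1+h\operatorname{Re}\zeta)\,|wx_k|-h\,o(1),$$

uniformly in $k$. For large $p$, the sequence $|wx_k|$ therefore grows geometrically. This contradicts $x_k\in\mathbb X$. ∎

**Remark 3.** Johansson and Taghavian (2024, Remark 5) suggest that contractivity should in principle allow a quadratic cost on the maximal contractive set. Theorem 3 shows that it does not ensure a cost satisfying (2). For $d\ge2$ and $\varepsilon<1/3$, no set containing the polytope of statement 1 carries a quadratic terminal cost, or even one with $p^{1/10}$ pieces.

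### 5.1 Computational Complexity

Return to the motivating example. By Theorem 1 and Remark 1, an LQR-exact QP cost whose region leaves $(1+4/p)\mathcal D$ needs more than $\log_2(p/5)$ inequalities. This holds even if an arbitrary convex terminal constraint is supplied for free.

This order is attained. The cost in Theorem 1(2) minimizes $P|x|^2+\theta t^2$ subject to $x\in(1+(\rho-1)t)\mathcal P_0$ and $0\le t\le1$. Written directly, this takes $p+2$ inequalities. A regular $p$-gon is also the projection of a polytope with $O(\log p)$ facets (Ben-Tal and Nemirovski, 2001; Fiorini, Rothvoß and Tiwary, 2012), so $O(\log p)$ inequalities suffice.

The formulation of Mulagaleti et al. (2026) is much larger on this example. Its set $\widehat{\mathbb T}_{\rm LQR}$ differs from $\{0\}$ only if the template contains a nontrivial LQR-invariant polygon. Such a polygon has the origin in its interior. Lemma 3, applied to the outer half-planes of its edges, shows that the template needs $\mathsf f>p/5$ facets and $\mathsf v>p/5$ vertices. Their QP then has at least $2\mathsf f\mathsf v>2p^2/25$ inequalities. For fixed $\rho$, this is the order of the horizon $\lceil\rho p^2\rceil$ with which the classical LQR ingredients already cover $\rho\mathcal D$.

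## 6. Conclusions

On the lightly damped plants studied here, convex piecewise quadratic terminal costs improve substantially on a single quadratic only when their number of pieces grows as a power of the time constant. For LQR-exact costs in the plane, the threshold is of order $\sqrt T$. For general costs on the plants of Theorem 3, it lies between $T^{1/20}$ and $O(T^{(n-1)/2})$, and we do not claim that either exponent is sharp. These are worst-case results for costs with convex pieces that satisfy (2). They leave room for curved pieces, as in Remark 2, and for schemes whose stability is certified by other means.

## Appendix

### Proof of Theorem 3, Statement 1

For $\alpha\ge0$, put $\nu=1-\alpha h$ and

$$\mathcal S_\alpha=\Big\{-\sum_{k\ge0}\nu^kA^{-k-1}Bu_k\ \Big|\ u_k\in[-1,1]\Big\}.$$

The series converges because $|1+h\lambda_j|\ge1+h\delta^j$. The input $u_0$ steers the corresponding point into $\nu\mathcal S_\alpha$. Every bounded trajectory starts in $\mathcal S_0$, so $X_{\rm MCI}\subseteq\mathcal S_0$.

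The support function of $\mathcal S_\alpha$ at $\xi$ is

$$\sum_{k\ge0}h\nu^k\Big|\operatorname{Re}\big(e^{-ik\phi}\xi^*(I+h\Lambda)^{-k-1}b\big)\Big|.$$

Group the terms in blocks of length $p$. Within a block, $e^{-ik\phi}$ makes a full turn, while the other factors vary by $O(1/p)$ relative to a decaying exponential envelope. The mean of $|\cos|$ is $2/\pi$. Hence the sum converges, uniformly for $\|\xi\|_1=1$, to

$$J_\alpha(\xi)=\int_0^\infty e^{-\alpha t}\Big|\sum_j\bar\xi_j\delta^je^{-\lambda_jt}\Big|\,dt\le\|\xi\|_1.$$

The probability density $\delta^je^{-\delta^jt}$ has mass $\tau=e^{-\sqrt\delta}-e^{-1/\sqrt\delta}$ on the interval $[\delta^{1/2-j},\delta^{-1/2-j}]$. These intervals do not overlap, so the triangle inequality gives $J_0(\xi)\ge(2\tau-1)\|\xi\|_1$.

Take first $\delta$ small, then $\alpha>0$ small, and then $p$ large. We obtain

$$(1-\varepsilon/2)\mathcal D\subseteq\mathcal S_\alpha\subseteq\mathcal S_0\subseteq(1+\varepsilon)\mathcal D\subseteq\mathbb X.$$

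Thus $\mathcal S_\alpha$ is a $\nu$-contractive convex body; in particular, the plant is stabilizable. By (5), there is a contractive polytope with $O(p^{n-1})$ facets that contains $(1-\varepsilon)\mathcal D$. Lemma 2 with $\mathcal P_0=\{0\}$ supplies the cost. ∎

### Proof of Theorem 3, Statement 2

Let $k_0=1+\varepsilon/2$, and apply $u=-\frac{4k_0}\pi\operatorname{Re}\sum_jx_j$. In the coordinates $(x,\bar x)$, the closed-loop matrix is $\operatorname{diag}(a)-v\mathbf 1^\top$. The entries of $a$ are $e^{i\phi}(1+h\lambda_j)$ and their conjugates. The entries of $v$ are $k_0he^{i\phi}\delta^j$ and their conjugates.

For large $p$, the entries of $a$ are at least $h$ apart, while $|v_l|\le2h\delta$. The eigenvalues solve $1+\sum_lv_l/(z-a_l)=0$. Rouché's theorem on the discs $|z-a_l|\le2|v_l|$ gives the roots

$$z_l=a_l-v_l\big(1+O(\delta)\big),$$

where the implied constant depends only on $d$. Hence, for $j\le d$,

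$$|z_j|^2=1-2h\delta^j\big(\varepsilon/2+O(\delta)\big)+O(h^2)<1$$

for small $\delta$ and large $p$. The remaining roots are the conjugates of these.

The eigenvector for $z_l$ has entries $-v_{l'}/(z_l-a_{l'})$, so the eigenvector matrix is $I+O(\delta)$. The Euclidean norm in modal coordinates, divided by $\sqrt2$, therefore defines a strictly decreasing quadratic norm on the state space. This norm is within a factor $1+O(\delta)$ of $|x|$.

Since $|u|\le\frac{4k_0}\pi\sqrt d\,|x|$, a ball of this norm with radius $\frac\pi{4k_0\sqrt d}(1-O(\delta))$ is admissible and invariant. For small $\delta$, it contains $(1-\varepsilon)\frac\pi{4d}\mathcal D$. A large multiple of the squared norm, restricted to this ball, satisfies (2). ∎
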